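# Approximate essential intersection and the exact order of constraint violation under $k$-wise independent sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scenario approximations of feasible robust convex programs in $\mathbb R^d$ with an inf-compact objective, when the sampled constraints are identically distributed but only $k$-wise independent. For $k\ge d+1$ and $\varepsilon\le\varepsilon_0(d,k)$, the worst-case probability that the solution based on $n$ scenarios has violation probability above $\varepsilon$ is shown to be of exact order $\min\{1,(n\varepsilon)^{-\alpha}\}$, with an explicit rational exponent $\alpha=\alpha(d,k)$. When $\alpha\neq1$, the worst-case mean violation is therefore of exact order $n^{-\min\{\alpha,1\}}$. The least $k$ that guarantees the classical mean rate $O(1/n)$ is $d+(2^{1/3}+o(1))d^{2/3}$. For $d\ge2$ we also construct a stationary, mixing, $d$-wise independent sequence of constraints whose scenario solutions converge to the robust solution although their violation probabilities do not tend to zero.

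## 1. Introduction

Let $\Gamma$ be a random closed convex subset of $\mathbb R^d$ and let $h$ be a convex inf-compact function. The associated robust program, which we assume feasible, is

$$\min h(x)\quad\text{subject to}\quad x\in\wedge(\Gamma)=\{x: x\in\Gamma\ \text{a.s.}\}.\tag{1.1}$$

The set $\wedge(\Gamma)$ is the *essential intersection* of $\Gamma$. Given copies $\Gamma_1,\Gamma_2,\dots$ of $\Gamma$, one approximates (1.1) by the *scenario program*

$$\min h(x)\quad\text{subject to}\quad x\in\Pi_n=\Gamma_1\cap\dots\cap\Gamma_n.\tag{1.2}$$

Let $\bar x_n$ be its solution of least norm. Hess, Seri and Choirat [9] proved that, under ergodic sampling, $\bar x_n$ converges to the solution of (1.1) when the latter is unique. In their Remark 5.13 they observed that pairwise independence is also enough. Further consistency results appear in [16, 17].

Convergence does not tell us whether $\bar x_n$ is likely to satisfy a new constraint. This is measured by the *violation probability*

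$$V(x)=\mathbb P(x\notin\Gamma),$$

which is only lower semi-continuous. For independent scenarios, Calafiore and Campi [4] proved $\mathbb EV(\bar x_n)\le d/(n+1)$, and Campi and Garatti [6] found the optimal tail bound (see [3] for recent developments). The remark of [9] thus raises a question: what remains of these guarantees when the scenarios are only $k$-wise independent?

We answer it in Theorem 4.1. For $k\ge d+1$, every $n$ and every $\varepsilon\le\varepsilon_0(d,k)$, the worst possible value of $\mathbb P(V(\bar x_n)>\varepsilon)$ equals $\min\{1,(n\varepsilon)^{-\alpha}\}$ up to factors depending only on $d$ and $k$, where

$$\alpha=\alpha(d,k)=\frac{\left\lfloor\frac{k-d+1}2\right\rfloor\left\lfloor\frac{k-d+2}2\right\rfloor\left\lfloor\frac{k-d+3}2\right\rfloor}{\left\lfloor\frac{k+1}2\right\rfloor\left\lfloor\frac{k+2}2\right\rfloor}.\tag{1.3}$$

Hence the worst-case mean violation has order $n^{-\alpha}$ if $\alpha<1$ and order $1/n$ if $\alpha>1$. If $\alpha=1$, we determine the mean only up to a logarithmic factor. For large $d$, the rate of Calafiore and Campi requires about $d+(2d^2)^{1/3}$ degrees of independence. For $k\le d$ there is no guarantee at all, and for $d\ge2$ this remains so for stationary mixing sequences (Theorem 5.1).

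For $d=1$ the problem essentially concerns the probability that $k$-wise independent bits are all equal to one, which is studied in [2, 15]. In higher dimension, the union bound over supporting constraints of [5], combined with a moment inequality, gives a bound of order $n^d(n\varepsilon)^{-\lfloor(k-d)/2\rfloor}$. This is informative only for $k\ge3d+2$. In computational geometry, limited independence is known to suffice for many randomized incremental algorithms [12] and for $\varepsilon$-nets in range spaces of bounded VC-exponent [8]. Bounds for dependent scenarios in terms of capacity measures are proposed in [10], but general convex constraints have infinite VC-dimension when $d\ge2$. We know of no earlier determination of the exponent (1.3) for $d\ge2$.

Several of our tools are borrowed. Proposition 3.3 adapts an argument of Tancer [19] on projective planes, with the Yao–Yao theorem in place of Pach's selection lemma. The chains of Section 4.3 are modelled on Clarkson's method of adding violated constraints [7]. Hypercontractivity and duality have been used to construct $k$-wise independent laws in [1, 14], and we combine them with Riesz products.

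Section 2 fixes the notation and collects the tools. Section 3 studies the sets $\{V\le\eta\}$. The main theorem is stated and proved in Section 4, and Section 5 treats stationary sequences.

## 2. Definitions and preliminaries

Random closed sets are measurable for the Effros $\sigma$-field, as in [9, Section 5.3]. The measurability of intersections, of sets of minimizers and of selections is covered by [18, Chapter 14]. A family is *$k$-wise independent* if each subfamily with at most $k$ members is independent. The letters $c,C,C_1,\dots$ denote positive constants that depend only on $d$ and $k$, unless other parameters are indicated.

A *program of dimension $d$* is a pair $(h,\Gamma)$ satisfying the following conditions:

(a) $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex and inf-compact, that is, all sets $\{h\le t\}$ with $t\in\mathbb R$ are compact;

(b) $\Gamma$ is a random closed convex subset of $\mathbb R^d$;

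(c) there is $x^\circ\in\wedge(\Gamma)$ with $h(x^\circ)<+\infty$.

A linear objective restricted to a compact convex set satisfies (a).

We write $y\preceq x$ (resp. $y\prec x$) if $(h(y),|y|)$ is lexicographically at most (resp. smaller than) $(h(x),|x|)$. For $h(x)<+\infty$, put

$$L(x)=\{y:y\preceq x\},\qquad L^\circ(x)=\{y:y\prec x\}.$$

Both sets are convex, because $h$ and the Euclidean norm are convex. The set $L^\circ(x)$ is $\sigma$-compact by (a). The least-norm solution $\bar x_n$ of (1.2) exists almost surely, and

$$L(\bar x_n)\cap\Pi_n=\{\bar x_n\}.\tag{2.1}$$

Let $k\ge d+1$ and $r_j=\lfloor(k-j)/2\rfloor$. Given $Q\ge1$, define $M_0,\dots,M_{d-1}$ recursively by

$$M_j^{\,r_j}=QP_j,\qquad P_j=M_0\cdots M_{j-1},\qquad P_0=1.\tag{2.2}$$

Then $1\le M_0\le\dots\le M_{d-1}$ and $QP_{j+1}=(QP_j)^{1+1/r_j}$. Consequently

$$M_{d-1}=Q^{1/\alpha},\qquad\text{where}\quad\alpha=r_{d-1}\prod_{j=0}^{d-2}\frac{r_j}{r_j+1}.\tag{2.3}$$

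Since $r_j+1=r_{j-2}$, the product telescopes and gives (1.3). Formula (2.3) also shows that $\alpha$ is nondecreasing in $k$.

We need three known facts.

**Lemma 2.1.** *If $n$ events of probability $\eta>0$ are $2r$-wise independent, then the probability that none occurs is at most $C_r(n\eta)^{-r}$.*

*Proof.* We may assume $n\eta\ge1$. Let $S$ count the events that occur, and expand $\mathbb E(S-n\eta)^{2r}$ in centered indicators. A term vanishes unless each of its indices is repeated, and a term with $i$ distinct indices is at most $\eta^i$. The moment is thus at most $C_r(n\eta)^r$, and Markov's inequality applies. □

The second fact is due to Yao and Yao [20]. We use the version of Lehec [11, Theorem 3 and Proposition 4].

**Theorem 2.2.** *Let $\nu$ be a probability measure on $\mathbb R^d$ that vanishes on hyperplanes. There are a point $y$ and $2^d$ closed cones with apex $y$, each of measure $2^{-d}$, such that every closed half-space containing $y$ contains one of the cones.*

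On a finite cube $\{-1,1\}^{\mathcal W}$, norms and densities refer to the uniform law. We put $\chi_S(\xi)=\prod_{u\in S}\xi_u$ and $\hat f(S)=\mathbb Ef\chi_S$. For a law $\pi$ we put $\hat\pi(S)=\int\chi_S\,d\pi$.

**Lemma 2.3.** *If $f$ has degree at most $m$, there is a function $\tilde f$ on the same cube such that $\|\tilde f\|_\infty\le3^m\|f\|_2$ and such that $f$ and $\tilde f$ have the same Fourier coefficients on all sets of size at most $m$.*

*Proof.* For $g$ of degree at most $m$, Bonami's inequality $\|g\|_4\le3^{m/2}\|g\|_2$ [13, Chapter 9] and Hölder's inequality give $\|g\|_2\le3^m\|g\|_1$. On these functions, the functional $g\mapsto\mathbb Efg$ therefore has norm at most $3^m\|f\|_2$ with respect to $\|\cdot\|_1$. Extend it by the Hahn–Banach theorem. □

## 3. Approximate essential intersection

### 3.1. Definition and elementary results

For $\eta\ge0$, put

$$\wedge_\eta(\Gamma)=\{x:V(x)\le\eta\}.$$

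This is the feasible set of a chance constraint, and $\wedge_0(\Gamma)=\wedge(\Gamma)$. It need not be convex.

**Proposition 3.1.** *The set $\wedge_\eta(\Gamma)$ is closed, and its convex hull is contained in $\wedge_{(d+1)\eta}(\Gamma)$.*

*Proof.* Since $\Gamma$ is closed-valued, Fatou's lemma shows that $V$ is lower semi-continuous. A point of the convex hull is a convex combination of at most $d+1$ points of $\wedge_\eta(\Gamma)$, and it lies in $\Gamma$ whenever they all do. □

The following consequence of Helly's theorem lets us use the point $x^\circ$ to deal with only $d-1$ constraints at a time.

**Lemma 3.2.** *Let $L,F_1,\dots,F_n$ be convex subsets of $\mathbb R^d$ whose intersection is a single point $x$, and let $x^\circ\in F_1\cap\dots\cap F_n$. Let $Y\subseteq L$ be a nonempty finite set that meets every intersection of at most $d-1$ of the $F_i$. Then $x\in\operatorname{conv}(Y\cup\{x^\circ\})$.*

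*Proof.* Otherwise, some hyperplane $H$ strictly separates $x$ from $Y\cup\{x^\circ\}$. Take at most $d$ of the sets $L,F_1,\dots,F_n$. They have a common point $z$ in $Y\cup\{x^\circ\}$: a point of $Y$ if $L$ is among them, and $x^\circ$ if it is not. They all contain the segment $[x,z]$, so they have a common point in $H$. By Helly's theorem in the $(d-1)$-dimensional space $H$, all the sets have a common point in $H$. This is impossible, since $x\notin H$. □

### 3.2. Approximate essential intersection and sampling

**Proposition 3.3.** *Let $\Gamma_1,\dots,\Gamma_n$ be $2r$-wise independent copies of $\Gamma$, with $r\ge1$, and let $\eta>0$. If $F$ is a $\sigma$-compact convex set disjoint from $\wedge_\eta(\Gamma)$, then*

$$\mathbb P(F\cap\Pi_n\ne\emptyset)\le C_{d,r}(n\eta)^{-r}.$$

*Proof.* The set $F$ is an increasing union of compact convex sets, so we may assume it compact. Suppose that the event $G=\{F\cap\Pi_n\neq\emptyset\}$ has probability $\delta>0$. Let $X$ be a measurable selection of $F\cap\Pi_n$ on $G$, and let $U$ be independent of the sample and uniform on the unit ball. For $\rho>0$, denote closed $\rho$-neighborhoods by a superscript $\rho$.

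Apply Theorem 2.2 to the law of $X+\rho U$ given $G$. This yields a point $y_\rho$ and $2^d$ cones. Let $Z$ be one of them. The event $G\cap\{X+\rho U\in Z\}$ has probability $2^{-d}\delta$, and on it $F^\rho$ and all the $\Gamma_i^\rho$ meet $Z$. Lemma 2.1 gives

$$\mathbb P(\Gamma^\rho\cap Z=\emptyset)\le n^{-1}(2^dC_r/\delta)^{1/r}.$$

By separation, a closed convex set that meets all the cones contains $y_\rho$. Thus $y_\rho\in F^\rho$ and

$$\mathbb P(y_\rho\notin\Gamma^\rho)\le\eta':=2^dn^{-1}(2^dC_r/\delta)^{1/r}.$$

Along a sequence $\rho\to0$, the points $y_\rho$ converge to some $y\in F$. If $y\notin\Gamma$, then eventually $y_\rho\notin\Gamma^\rho$. Fatou's lemma yields $V(y)\le\eta'$. Since $V>\eta$ on $F$, we get $\eta<\eta'$, which is the required bound on $\delta$. □

## 4. The order of the violation probability

### 4.1. Statement of the main result

Define

$$\Phi_{d,k}(n,\varepsilon)=\sup\mathbb P\big(V(\bar x_n)>\varepsilon\big),\qquad E_{d,k}(n)=\sup\mathbb EV(\bar x_n).$$

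Both suprema run over all programs $(h,\Gamma)$ of dimension $d$ and all $k$-wise independent copies $\Gamma_1,\dots,\Gamma_n$ of $\Gamma$.

**Theorem 4.1.** *Let $d\ge1$ and $k\ge d+1$, and let $\alpha$ be given by (1.3). There are positive constants $c,C,\varepsilon_0$, depending only on $d$ and $k$, with the following properties.*

(a) *For every program of dimension $d$, every $k$-wise independent sequence of copies of $\Gamma$, and all $n\ge1$ and $\varepsilon>0$,*
$$\mathbb P\Big(\max_{n\le n'\le2n}V(\bar x_{n'})>\varepsilon\Big)\le C(n\varepsilon)^{-\alpha}.$$

(b) *For all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\min\{1,(n\varepsilon)^{-\alpha}\}\le\Phi_{d,k}(n,\varepsilon)\le C\min\{1,(n\varepsilon)^{-\alpha}\}.$$

The upper bound in (b) follows from (a), since a finite sample can be extended by independent copies. Below, $\asymp$ means equality up to factors depending only on $d$ and $k$.

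**Corollary 4.2.** (i) *Let $k\ge d+1$. Then $E_{d,k}(n)\asymp n^{-\alpha}$ if $\alpha<1$, and $E_{d,k}(n)\asymp1/n$ if $\alpha>1$. If $\alpha=1$, then $c/n\le E_{d,k}(n)\le C(1+\log n)/n$.*

(ii) *The least $k$ for which $E_{d,k}(n)=O(1/n)$ equals $d+(2^{1/3}+o(1))d^{2/3}$ as $d\to\infty$.*

(iii) *In the setting of Theorem 4.1 (a), $V(\bar x_n)=O((\log n)^\beta/n)$ almost surely for every $\beta>1/\alpha$.*

*Proof.* For the upper bounds in (i), integrate the tail over $0<\varepsilon<1$. For the lower bounds, use $E_{d,k}(n)\ge\varepsilon\Phi_{d,k}(n,\varepsilon)$ with $\varepsilon=\varepsilon_0$ and with $\varepsilon=\varepsilon_0/n$.

If $k=d+\lfloor\gamma d^{2/3}\rfloor$ with $\gamma>0$ fixed, then $\alpha\to\gamma^3/2$. Since $E_{d,k}$ is nonincreasing in $k$, (ii) follows from (i).

For (iii), take $n=2^i$ and $\varepsilon=i^\beta/n$ in Theorem 4.1 (a) and apply the Borel–Cantelli lemma. □

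### 4.2. Examples

**Example 4.3.** In the plane, $\alpha$ equals $1/2$, $2/3$ and $4/3$ for $k=3,4,5$. Together with Theorem 5.1, this gives the following orders.

| $k$ | $\le2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|
| $E_{2,k}(n)$ | $1$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-1}$ |

**Example 4.4.** For $k=d+1$ we have $\alpha=2/\lfloor(d+2)^2/4\rfloor$. With ten variables and $11$-wise independent scenarios, each fixed quantile of $V(\bar x_n)$ is $O(1/n)$, whereas the worst-case mean is of order $n^{-1/18}$.

### 4.3. Proof of Theorem 4.1 (a)

Put $t=n\varepsilon/(d+1)$. We may assume $\varepsilon<1$ and $t\ge2$, so that $n>2d$. Take $Q=t^\alpha$ in (2.2), so that $M_{d-1}=t$, and put $\eta_j=M_j/n$. After discarding a null set, all the $\Gamma_i$ contain $x^\circ$.

*Step 1. Chains.* Let $I=(i_1,\dots,i_j)$ be a tuple of distinct indices in $\{1,\dots,2n\}$, with $0\le j\le d-1$. Put $\Gamma_I=\bigcap_{i\in I}\Gamma_i$, with $\Gamma_\emptyset=\mathbb R^d$. The closed set $\wedge_{\eta_j}(\Gamma)\cap\Gamma_I$ contains $x^\circ$, so it has a $\preceq$-minimal point $y_I$. We choose $y_I$ as a measurable function of $(\Gamma_i)_{i\in I}$.

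Call $I$ a *chain* if $y_{(i_1,\dots,i_l)}\notin\Gamma_{i_{l+1}}$ for $0\le l<j$. The empty tuple is a chain. The sets indexed by $I$ are independent, so

$$\mathbb P(I\text{ is a chain})\le\eta_0\cdots\eta_{j-1}=P_j/n^j.$$

*Step 2. Bad chains are unlikely.* Call a chain $I$ *bad* if $L^\circ(y_I)\cap\Gamma_I$ meets $\Pi_n$.

Condition on $(\Gamma_i)_{i\in I}$. This determines whether $I$ is a chain. It also determines the $\sigma$-compact convex set $L^\circ(y_I)\cap\Gamma_I$, which is disjoint from $\wedge_{\eta_j}(\Gamma)$ by the minimality of $y_I$. There are at least $n/2$ sets $\Gamma_i$ with $i\le n$ and $i\notin I$, and they are conditionally $(k-j)$-wise independent copies of $\Gamma$. Proposition 3.3 with $r=r_j$ and (2.2) give

$$\mathbb P(\text{some chain is bad})\le C\sum_{j=0}^{d-1}(2n)^j\,\frac{P_j}{n^j}\,M_j^{-r_j}\le\frac{C_1}{Q}.$$

*Step 3. Conclusion.* Suppose that no chain is bad, and let $n\le n'\le2n$. Take $J\subseteq\{1,\dots,n'\}$ with $|J|\le d-1$. Start from the empty chain $I$. As long as $y_I\notin\Gamma_i$ for some $i\in J$, append such an $i$ to $I$. This index is new, because $y_I\in\Gamma_I$. We end with a chain $I$ whose entries lie in $J$ and for which $y_I\in\bigcap_{i\in J}\Gamma_i$.

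Since $\bar x_{n'}\in\Gamma_I\cap\Pi_n$ and $I$ is not bad, we have $y_I\in L(\bar x_{n'})$. Let $Y$ consist of the points $y_I$ obtained as $J$ varies. By (2.1) and Lemma 3.2,

$$\bar x_{n'}\in\operatorname{conv}(Y\cup\{x^\circ\})\subseteq\operatorname{conv}\big(\wedge_{\eta_{d-1}}(\Gamma)\big).$$

Proposition 3.1 gives $V(\bar x_{n'})\le(d+1)t/n=\varepsilon$. □

### 4.4. A family of random signs

To prove the lower bound, we must show that the estimates of Step 2 can be attained at all $d$ levels simultaneously. We first do this in a combinatorial model.

Assume that the numbers $M_j$ in (2.2) are integers. Take disjoint sets of *letters* $A_0,\dots,A_{d-1}$ with $|A_j|=M_j$, and put $M(y)=M_j$ for $y\in A_j$. Summing over all sets $Y$ of letters, we have

$$\sum_Y\prod_{y\in Y}M(y)^{-1}=\prod_j(1+1/M_j)^{M_j}\le e^d.\tag{4.1}$$

A *word* of length $j\le d$ is an element of $A_0\times\dots\times A_{j-1}$. Let $\mathcal W$ be the set of nonempty words. A set $S\subseteq\mathcal W$ is *visible* if at most $k$ distinct letters occur in its words. Subsets of visible sets are visible. At most $2^k$ words can be formed from $k$ given letters, so visible sets have size at most $2^k$.

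Let $\xi\in\{-1,1\}^{\mathcal W}$. A word $u=(u_0,\dots,u_{d-2})$ is *exposed* if, for all $0\le j\le d-1$ and $x\in A_j$,

$$\xi_{(u_0,\dots,u_{j-1},x)}=+1\iff j\le d-2\text{ and }x=u_j.$$

In other words, the positive signs lead along a single path, which ends at $u$.

**Proposition 4.5.** *There is a law $\mu$ on $\{-1,1\}^{\mathcal W}$ with the following properties.*

(i) *For every visible $S$, the signs $(\xi_u)_{u\in S}$ are independent and uniform.*

(ii) *If $A'_j\subseteq A_j$ and $|A_j'|\ge M_j/4$ for all $j$, then with probability at least $c/Q$ some word of $A_0'\times\dots\times A_{d-2}'$ is exposed.*

The proof rests on a lemma about prescribing Fourier coefficients. Let $\mathcal V$ be the span of the characters $\chi_S$ with $S$ visible and nonempty. Let $\mathcal R$ be the set of orthogonal projections onto $\mathcal V$ of all probability densities on the cube. This set is compact and convex, and it contains $0$.

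Fix $l\in\{0,\dots,d-1\}$. For a word $v$ of length $l$, the set of words that properly extend $v$ is called a *branch*. Distinct branches are disjoint, and for $l=0$ there is only one. For a nonempty subset $J$ of a branch, let $X(J)$ be the set of letters of $A_l\cup\dots\cup A_{d-1}$ occurring in $J$, and put

$$N(J)=\prod_{y\in X(J)}M(y).$$

Call $J$ *heavy* if it is visible and either $l=0$ or $|X(J)|\ge(k-l)/2$. Finally, let $\mathcal B_l$ be the set of all functions

$$F=\sum_{J\text{ heavy}}\chi_Jb_J$$

such that each $b_J$ is free of the variables in the branch containing $J$, $\chi_Jb_J\in\mathcal V$, and $\|b_J\|_2^2\le1/N(J)$. The set $\mathcal B_l$ is compact, convex and symmetric.

**Lemma 4.6.** *There is $c>0$ such that $c\,\mathcal B_l\subseteq\mathcal R$.*

*Proof. Step 1. Two counting estimates.* Within one branch, at most $C$ heavy sets $J$ share a given $X(J)$. By (4.1), every branch $B$ therefore satisfies

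$$\sum_{J\subseteq B,\ J\text{ heavy}}N(J)^{-1}\le C.\tag{4.2}$$

Call $\{J_1,\dots,J_p\}$ a *cluster* if $p\ge2$, the $J_i$ are heavy subsets of distinct branches, and their union is visible. Clusters exist only if $l\ge1$, and they satisfy $p\le2^k$. We claim that, for each heavy $J_1$,

$$\sum_{\text{clusters }\{J_1,\dots,J_p\}}\ \prod_{i=2}^pN(J_i)^{-1}\le C.\tag{4.3}$$

Given such a cluster, let $Y$ be the set of letters that occur in it but not in $J_1$. Then

$$|Y|\le k-l-|X(J_1)|\le(k-l)/2.$$

The product $\prod_{i\ge2}N(J_i)$ consists of at least $(k-l)/2$ factors $M(y)$, each at least $M_l$. Every letter of $Y$ in $A_l\cup\dots\cup A_{d-1}$ contributes one of these factors. The other letters of $Y$ have $M(y)\le M_l$, and there are enough unused factors to dominate them. Hence

$$\prod_{i\ge2}N(J_i)\ge\prod_{y\in Y}M(y).$$

At most $C$ clusters containing $J_1$ have a given $Y$, so (4.3) follows from (4.1).

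*Step 2. A Riesz product.* Let $F=\sum_J\chi_Jb_J\in\mathcal B_l$. Select each branch independently with probability $1/2$, and let $T$ be the set of selected branches. Let $z$ denote the variables outside the selected branches, and let $m(S)$ be the number of branches that meet $S$. For heavy $J$ in a selected branch, put

$$b_J^T=\sum_{S\text{ meeting no branch of }T}2^{1+m(S)}\,\hat b_J(S)\chi_S.$$

For the other $J$, put $b_J^T=0$. Then $b_J^T$ is a function of $z$, its average over $T$ is $b_J$, and $\|b_J^T\|_2\le CN(J)^{-1/2}$.

Fix $T$. We apply Lemma 2.3 twice, each time with degree $2^k$. First, it replaces $b_J^T$ by a function $\tilde b_J(z)$ with

$$|\tilde b_J(z)|\le C_1N(J)^{-1/2}.\tag{4.4}$$

Next, for each $B\in T$ and each fixed $z$, it replaces $\sum_{J\subseteq B\text{ heavy}}\tilde b_J(z)\chi_J$ by a function $g_B(z,\cdot)$ of the variables in $B$. This function has mean zero, and $|g_B|\le C_2$ by (4.2) and (4.4). For $0<\theta\le\min\{1,1/C_2\}$, the product

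$$D^T=\prod_{B\in T}(1+\theta g_B)$$

is therefore a probability density.

A visible set has at most $2^k$ elements. Hence the projection of $D^T$ onto $\mathcal V$ equals

$$\theta\sum_J\chi_Jb_J^T+\sum_{\text{clusters in }T}\theta^p\operatorname{proj}_{\mathcal V}\Big(\prod_{i=1}^p\chi_{J_i}\tilde b_{J_i}\Big).\tag{4.5}$$

Assign each cluster to one of its members. The terms assigned to $J$ add up to a function $\chi_Jb_J'\in\mathcal V$, where $b'_J$ is free of the variables in the branch of $J$. Terms from different clusters are orthogonal, because their characters differ on the selected branches. By (4.3) and (4.4),

$$\|b_J'\|_2^2\le C\theta^4/N(J).$$

So the second sum in (4.5) lies in $C_3\theta^2\mathcal B_l$. Averaging over $T$, we obtain $G\in\mathcal B_l$ such that

$$\theta F+C_3\theta^2G\in\mathcal R.\tag{4.6}$$

*Step 3. Removing the error term.* Fix an admissible $\theta$, depending only on $d$ and $k$, with $C_3\theta\le1/2$. Let $\Lambda$ be a linear functional on $\mathcal V$, and let $F$ maximize $\Lambda$ on $\mathcal B_l$. By symmetry, $\Lambda(G)\ge-\Lambda(F)$ for all $G\in\mathcal B_l$. Thus (4.6) gives

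$$\max_{\mathcal R}\Lambda\ge\frac\theta2\max_{\mathcal B_l}\Lambda.$$

Since $\Lambda$ is arbitrary and $\mathcal R$ is closed and convex, $(\theta/2)\mathcal B_l\subseteq\mathcal R$. □

*Proof of Proposition 4.5. Step 1. A law that exposes a word.* Choose $u=(u_0,\dots,u_{d-2})$ uniformly, together with independent uniform signs $\sigma_0,\dots,\sigma_{d-1}$. For $x\in A_i$, give the word $(u_0,\dots,u_{i-1},x)$ the sign $+1$ if $i\le d-2$ and $x=u_i$, and the sign $\sigma_i$ otherwise. Give all other words independent uniform signs. Call the resulting law $\pi$.

If all $\sigma_i$ equal $-1$, then $u$ is exposed. Hence the event in (ii) has $\pi$-probability at least $8^{-d}$.

Let $S$ be nonempty and visible with $\hat\pi(S)\neq0$, and let $j+1$ be the greatest length of its words. The conditional mean of $\chi_S$ given $u$ is $1$ if all words of $S$ have the form $(u_0,\dots,u_{i-1},x)$ and each $\sigma_i$ is carried by an even number of them. Otherwise it is $0$. In particular, $S$ determines $w=(u_0,\dots,u_{j-1})$, and the random word $u$ begins with $w$ with probability $1/P_j$.

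For $i\le j$, let $a_i$ be the number of words of $S$ of length $i+1$ that are not prefixes of $w$. Here $w$ counts as its own prefix. The numbers $a_0,\dots,a_{j-1}$ are even, and visibility means

$$j+a_0+\dots+a_j\le k.\tag{4.7}$$

If $a_j$ is odd, a nonzero conditional mean also requires that $j\le d-2$ and that $u_j$ be one of $a_j$ specified letters. This has probability at most $k/M_j$. Writing $a_i'=2\lfloor a_i/2\rfloor$, we obtain in both cases

$$\hat\pi(S)^2\prod_{i\le j}M_i^{a_i}\le k^2P_j^{-2}\prod_{i\le j}M_i^{a_i'}.\tag{4.8}$$

*Step 2. Splitting the Fourier coefficients.* Let $l=l(S)$ be the least index in $\{0,\dots,j\}$ with $a_{l+1}+\dots+a_j\le r_j$. Let $J$ consist of the words of $S$ of length greater than $l$. This set lies in one branch of level $l$, and

$$|X(J)|=j-l+\sum_{i=l}^ja_i,\qquad N(J)=\frac{P_j}{P_l}\prod_{i=l}^jM_i^{a_i}.$$

If $l\ge1$, the minimality of $l$ gives $|X(J)|\ge j-l+r_j+1\ge(k-l)/2$. So $J$ is heavy in all cases.

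The sum $\sum_ia_i'$ is even, hence at most $2r_j$ by (4.7). Moreover, $\sum_{i>l}a_i'\le r_j$. Since the $M_i$ are nondecreasing and $r_j\le r_l$, (2.2) yields

$$\prod_{i\le j}M_i^{a_i'}\le M_l^{r_j}M_j^{r_j}\le M_l^{r_l}M_j^{r_j}=Q^2P_lP_j.\tag{4.9}$$

Put $F_l=\sum_{S:\,l(S)=l}\hat\pi(S)\chi_S$, and group the terms according to $J$, so that $F_l=\sum_J\chi_Jb_J$. The function $b_J$ involves only words of length at most $l$.

The set $J$ determines $w$ and $a_l,\dots,a_j$. There are at most $C$ choices of $(a_0,\dots,a_{l-1})$, and each gives at most $2^l\prod_{i<l}M_i^{a_i}$ sets $S$. By (4.8) and (4.9), each choice contributes to $N(J)\|b_J\|_2^2$ at most

$$\frac{2^lk^2}{P_lP_j}\prod_{i\le j}M_i^{a_i'}\le2^dk^2Q^2.$$

Therefore $F_l\in CQ\,\mathcal B_l$.

*Step 3. Cancelling the coefficients.* By Lemma 4.6, the symmetry of the $\mathcal B_l$ and the convexity of $\mathcal R$, there is $\lambda=c/Q\le1$ such that

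$$-\lambda(F_0+\dots+F_{d-1})\in\mathcal R.$$

Thus some law $\nu$ satisfies $\hat\nu(S)=-\lambda\hat\pi(S)$ for all nonempty visible $S$. Put $\mu=(\nu+\lambda\pi)/(1+\lambda)$. Its nonempty visible Fourier coefficients vanish, which proves (i). Since $\mu\ge\lambda\pi/2$, property (ii) holds too. □

### 4.5. Proof of the lower bound in Theorem 4.1 (b)

Write points of $\mathbb R^d$ as $z=(x,y)$, with $x=(x_0,\dots,x_{d-2})$ and $y\in\mathbb R$. We adopt the convention $x_{d-1}=0$. Let

$$K=\{(x,y):|x|^2\le y\le1\},\qquad h(x,y)=y\text{ on }K,\qquad h=+\infty\text{ off }K.\tag{4.10}$$

For $p\in\mathbb R^j$ with $0\le j\le d-1$, the function

$$\psi_p(x,y)=y-|x|^2+\sum_{i<j}(x_i-p_i)^2\tag{4.11}$$

is concave, and it is nonnegative on $K$.

*Step 1. Parameters.* Suppose first that $n\varepsilon<1$ and $\varepsilon\le1/4$. Let $\Gamma$ equal $\{(0,1)\}$ with probability $2\varepsilon$, and $K$ otherwise. For an independent sample, $V(\bar x_n)=2\varepsilon$ with probability $(1-2\varepsilon)^n\ge e^{-4}$.

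We may thus assume $n\varepsilon\ge1$. Each $M_j$ is a fixed positive rational power of $Q$, so all the $M_j$ are integers along a suitable geometric sequence of values of $Q$. Take the first term of this sequence with $M_0\ge32d$ and $M_{d-1}>4n\varepsilon$. Then

$$M_{d-1}\le Cn\varepsilon,\qquad Q\le C(n\varepsilon)^\alpha.$$

For $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ small enough, we also have $\sum_jM_j\le n$.

*Step 2. The program.* A scenario $w$ consists of three independent components:

- a *type*, equal to $j\in\{0,\dots,d-1\}$ with probability $M_j/(2n)$, and *idle* otherwise;
- a *serial number* $\tau$, uniform on $\{1,\dots,10n^2\}$;
- a *key* $\zeta$, which assigns an independent uniform sign to each nonempty tuple of at most $d$ serial numbers.

There are finitely many scenarios. A *string* of length $j$ is a sequence $v=(w_0,\dots,w_{j-1})$ of scenarios in which $w_i$ has type $i$. If $j\ge1$ and $w_i$ has serial number $\tau_i$ and key $\zeta_i$, put

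$$\operatorname{sgn}(v)=\prod_{i<j}\zeta_i(\tau_0,\dots,\tau_{j-1}).\tag{4.12}$$

For $j=0,\dots,d-1$ in turn, give the scenarios $w$ of type $j$ distinct values $\kappa(w)\in(0,1/(2d)]$. Write $p(v)=(\kappa(w_0),\dots,\kappa(w_{j-1}))$. We take the values of type $j$ so small that

$$\kappa(w)\le|p(v)-p(v')|^2\quad\text{for all distinct strings }v,v'\text{ of length }j.\tag{4.13}$$

For idle $w$, put $\Gamma(w)=K$. For $w$ of type $j$, let $\Gamma(w)$ be the set of $z\in K$ such that

$$x_j+\psi_{p(v)}(z)\ge\kappa(w)\quad\text{for every string }v\text{ of length }j\text{ with }\operatorname{sgn}(v,w)=+1.\tag{4.14}$$

These sets are compact and convex, and they all contain $(0,1)$. So $(h,\Gamma)$ is a program of dimension $d$.

*Step 3. The sample.* Draw the types and serial numbers of $n$ scenarios independently. Call the outcome *regular* if the serial numbers are distinct and, for each $j$, the number of indices of type $j$ lies in $[M_j/4,M_j]$. By a union bound and Chebyshev's inequality, regularity fails with probability at most $1/20+\sum_j8/M_j<1/2$. If it fails, draw the keys independently.

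If the outcome is regular, identify the indices of type $j$ with a subset $A_j'$ of $A_j$, and draw $\xi$ from the law $\mu$ of Proposition 4.5. Each nonempty word $u$ with letters in the sets $A_j'$ specifies a string of sampled scenarios. Draw the key entries appearing in (4.12) for this string uniformly, subject to their product being $\xi_u$. Different words involve different entries, and we treat them independently given $\xi$. Draw all remaining entries independently and uniformly.

Fix at most $k$ indices and condition on a regular outcome. The words whose letters all belong to these indices form a visible set. Their signs are independent and uniform, and so all their key entries are independent and uniform. For every other word, the chosen indices hold a proper subset of its entries. Such a subset is uniform and independent of $\xi$ and of the entries of other words.

The keys of the chosen indices are therefore independent and uniform, whatever the types and serial numbers. Hence the sample consists of $k$-wise independent copies of the scenario of Step 2.

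*Step 4. The solution.* With probability at least $c/Q$, the outcome is regular and some word of $A_0'\times\dots\times A_{d-2}'$ is exposed. Let $v^*=(w_0^*,\dots,w_{d-2}^*)$ be the corresponding string and $v_j^*$ its prefix of length $j$. Put $p=p(v^*)$ and $z^*=(p,|p|^2)$. We claim that $\bar x_n=z^*$.

To check feasibility, consider a constraint (4.14) of a sampled scenario $w$ of type $j$. If $v\ne v_j^*$, then

$$\psi_{p(v)}(z^*)=|p(v)-p(v_j^*)|^2\ge\kappa(w)$$

by (4.13), and the constraint holds at $z^*$. If $v=v_j^*$, then exposure forces $j\le d-2$ and $w=w_j^*$, and the constraint holds with equality. Thus $z^*\in\Pi_n$.

To check optimality, let $z=(x,y)\in\Pi_n$. The constraint of $w_j^*$ associated with $v_j^*$ gives

$$x_j-p_j\ge-\psi_{p(v_j^*)}(z)\ge-\psi_p(z),\qquad 0\le j\le d-2.$$

Consequently

$$y-|p|^2=\psi_p(z)+2\sum_jp_j(x_j-p_j)\ge\Big(1-2\sum_jp_j\Big)\psi_p(z).$$

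Here $\sum_jp_j<1/2$, and $\psi_p$ vanishes on $K$ only at $z^*$. So $z^*$ is the unique minimizer.

Finally, $z^*\notin\Gamma(w)$ whenever $w$ has type $d-1$ and $\operatorname{sgn}(v^*,w)=+1$. A new scenario has these properties with probability $M_{d-1}/(4n)>\varepsilon$. Therefore

$$\mathbb P\big(V(\bar x_n)>\varepsilon\big)\ge c/Q\ge c'(n\varepsilon)^{-\alpha}.\qquad\square$$

## 5. The case of stationary sequences

The program of Section 4.5 depends on $n$ and $\varepsilon$. For $k\le d$, a single program shows that $V(\bar x_n)$ need not tend to zero. If $d=1$, take $h$ as in (4.10), let $\Gamma$ be $[0,1]$ or $\{1\}$ with equal probabilities, and let all the $\Gamma_i$ coincide. If $d\ge2$, the sequence can be both ergodic and pairwise independent, so that it satisfies both sampling hypotheses of [9]. Mixing is understood in the sense of ergodic theory.

**Theorem 5.1.** *Let $d\ge2$ and $0<\gamma<1$. There are a program $(h,\Gamma)$ of dimension $d$ and a stationary, mixing, $d$-wise independent sequence of copies of $\Gamma$ such that:*

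(a) *$\Gamma$ is compact-valued, $\wedge(\Gamma)$ has nonempty interior, and $\bar x_n$ converges almost surely to the unique solution of (1.1);*

(b) *$\liminf_n\mathbb P(V(\bar x_n)>\gamma)>0$;*

(c) *almost surely, $V(\bar x_n)>\gamma$ for infinitely many $n$.*

*Proof.* We keep (4.10) and (4.11), and fix an integer $q$ with $1-1/q>\gamma$.

*Step 1. The program.* A scenario has one independent symbol for each integer *scale* $s$ with $2^s\ge8d$. The symbol at scale $s$ has three independent components:

- a *role*, which is "marker $j$" with probability $2^{-s}$ for each $j\in\{0,\dots,d-2\}$, "separator" with probability $2^{-s}$, and "ordinary" otherwise;
- a serial number $\tau$, uniform on $\{1,\dots,100\cdot4^s\}$;
- a key $\zeta$, which is a uniformly random map from these serial numbers to $\mathbb Z/q\mathbb Z$.

Choose an injection $\kappa_s$ from the keys of scale $s$ into the open interval with endpoints $(1-2^{-s})/(2d)$ and $(1-2^{-s-1})/(2d)$. Let $\mathcal G_s\subset\mathbb R^{d-1}$ be the finite set of points whose coordinates all lie in the range of $\kappa_s$. Let $p^\infty$ be the point with all coordinates equal to $1/(2d)$.

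Each point of $\mathcal G_s$ is isolated in $\mathcal G=\{p^\infty\}\cup\bigcup_s\mathcal G_s$. We can thus choose $\rho_s\in(0,1/2]$ such that $|p-p'|^2\ge\rho_s$ for all $p\in\mathcal G_s$ and $p'\in\mathcal G\setminus\{p\}$.

At scale $s$, a marker $j$ imposes the constraint $x_j\ge\kappa_s(\zeta)$. Any other symbol imposes $\psi_p(z)\ge\rho_s$ for each point $p=(\kappa_s(\zeta^0),\dots,\kappa_s(\zeta^{d-2}))$ of $\mathcal G_s$ such that

$$\zeta(\tau)+\zeta^0(\tau)+\dots+\zeta^{d-2}(\tau)\ne0.\tag{5.1}$$

Let $\Gamma$ be the set of points of $K$ that satisfy the constraints of all scales.

Every value of $\Gamma$ contains $z^\infty=(p^\infty,|p^\infty|^2)$. It also contains all points of $K$ with $x\ge p^\infty$ coordinatewise and $y-|x|^2\ge1/2$. Conversely, the markers force $x\ge p^\infty$ on $\wedge(\Gamma)$. So $\wedge(\Gamma)$ has nonempty interior, and $z^\infty$ is the unique solution of (1.1).

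*Step 2. The sequence.* Start with independent scenarios indexed by $\mathbb Z$, and attach an independent uniform element of $\mathbb Z/q\mathbb Z$ to each index and scale. At each scale, cut $\mathbb Z$ into blocks that begin at the separators. Call a block *regular* if its serial numbers are distinct and it contains exactly one marker of each kind, say at $i_0,\dots,i_{d-2}$.

In a regular block, let $\sigma$ be the element attached to its first index. For every non-marker index $i$ of the block, overwrite the single entry $\zeta_i(\tau_i)$ by

$$\sigma-\zeta_{i_0}(\tau_i)-\dots-\zeta_{i_{d-2}}(\tau_i).$$

This rule commutes with the shift. The resulting sequence is a factor of an i.i.d. sequence, so it is stationary and mixing.

Condition on all roles and serial numbers. Different blocks and scales are then independent. Consider at most $d$ indices in a regular block. If some marker $i_j$ is not among them, the independent uniform entries $\zeta_{i_j}(\tau_i)$ mask all the overwritten entries. If all $d-1$ markers are among them, there is at most one overwritten entry, and $\sigma$ masks it. In both cases the chosen keys are independent and uniform. Hence we obtain $d$-wise independent copies of $\Gamma$.

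Almost surely, markers of every kind and scale occur at positive indices. So each of the first $d-1$ coordinates of $\bar x_n$ has lower limit at least $1/(2d)$. Since $\bar x_n\in K$ and $h(\bar x_n)\le|p^\infty|^2$, it follows that $\bar x_n\to z^\infty$. This proves (a).

*Step 3. Large violations.* For large $n$, choose $s$ with $2^s\le n<2^{s+1}$. Let $G_n$ be the event that, at scale $s$ and among the indices $1-n,\dots,2n$:

- there are exactly two separators, one in $[1-n,0]$ and one in $[n+1,2n]$;
- there is exactly one marker of each kind, and these markers lie in $[1,n]$;
- the serial numbers are distinct;
- the block containing $[1,n]$ has $\sigma=0$.

Let $H_n$ be the event that no marker of a scale greater than $s$ lies in $[1,n]$. The two events are independent. Using $1-a\ge e^{-2a}$ for $0\le a\le1/2$, we get

$$\mathbb P(G_n)\ge\frac{(n2^{-s})^{d+1}(1-d2^{-s})^{3n}}{2q}\ge\frac{e^{-12d}}{2q},\qquad\mathbb P(H_n)\ge e^{-4d}.$$

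On $G_n\cap H_n$, let $p\in\mathcal G_s$ be the point defined by the keys of the $d-1$ markers, and put $z^*=(p,|p|^2)$. This point satisfies all marker constraints of $\Gamma_1,\dots,\Gamma_n$. It satisfies every constraint $\psi_{p'}\ge\rho_{s'}$ with $p'\in\mathcal G_{s'}\setminus\{p\}$, because $\psi_{p'}(z^*)=|p-p'|^2$. The constraint $\psi_p\ge\rho_s$ is not imposed by any of these scenarios, because $\sigma=0$. Thus $z^*\in\Pi_n$.

On $\Pi_n$ we have $x\ge p$ and $y\ge|x|^2$, so $\bar x_n=z^*$. By (5.1),

$$V(z^*)\ge(1-d2^{-s})(1-1/q),$$

which exceeds $\gamma$ for large $n$. This proves (b).

For (c), take $n=2^s$ with $s=2^m$. Let $H_n'$ be the event that no marker of a scale strictly between $s$ and $2s$ lies in $[1,n]$. As $m$ varies, the events $G_n\cap H_n'$ involve disjoint sets of scales, so they are independent. Their probabilities are bounded below, and hence infinitely many occur almost surely. Moreover, $\mathbb P(H_n'\setminus H_n)\le2d\,2^{-s}$, which is summable. Therefore $G_n\cap H_n$ occurs infinitely often almost surely. □

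**Remark 5.2.** We have not optimized the dependence of the constants on $d$ and $k$. When $\alpha=1$, as for $(d,k)=(3,6)$, Theorem 4.1 gives the exact order of the tail, but we do not settle the logarithmic factor in Corollary 4.2 (i). This does not affect Corollary 4.2 (ii).

## References

[1] P. Austrin and J. Håstad, *Randomly supported independence and resistance*, SIAM J. Comput. **40** (2011), 1–27.

[2] I. Benjamini, O. Gurel-Gurevich and R. Peled, *On k-wise independent distributions and Boolean functions*, arXiv:1201.3261.

[3] G. C. Calafiore, *Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification*, arXiv:2609.01355.

[4] G. C. Calafiore and M. C. Campi, *Uncertain convex programs: randomized solutions and confidence levels*, Math. Program. **102** (2005), 25–46.

[5] G. C. Calafiore and M. C. Campi, *The scenario approach to robust control design*, IEEE Trans. Automat. Control **51** (2006), 742–753.

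[6] M. C. Campi and S. Garatti, *The exact feasibility of randomized solutions of uncertain convex programs*, SIAM J. Optim. **19** (2008), 1211–1230.

[7] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM **42** (1995), 488–499.

[8] M. T. Goodrich and E. A. Ramos, *Bounded-independence derandomization of geometric partitioning with applications to parallel fixed-dimensional linear programming*, Discrete Comput. Geom. **18** (1997), 397–420.

[9] C. Hess, R. Seri and C. Choirat, *Essential intersection and approximation results for robust optimization*, J. Nonlinear Convex Anal. **15** (2014).

[10] F. Lauer, *Uniform risk bounds for learning with dependent data sequences*, arXiv:2303.11650.

[11] J. Lehec, *On the Yao–Yao partition theorem*, Arch. Math. **92** (2009), 366–376; arXiv:1011.2123.

[12] K. Mulmuley, *Randomized geometric algorithms and pseudorandom generators*, Algorithmica **16** (1996), 450–463.

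[13] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[14] R. O'Donnell and Y. Zhao, *On closeness to k-wise uniformity*, arXiv:1806.03569.

[15] R. Peled, A. Yadin and A. Yehudayoff, *The maximal probability that k-wise independent bits are all 1*, arXiv:0801.0059.

[16] P. Pérez-Aros, *Ergodic approach to robust optimization and infinite programming problems*, arXiv:1902.10325.

[17] F. A. Ramponi, *Consistency of the scenario approach*, SIAM J. Optim. **28** (2018), 135–162.

[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[19] M. Tancer, *Non-representability of finite projective planes by convex sets*, Proc. Amer. Math. Soc. **138** (2010), 3285–3291.

[20] A. C. Yao and F. F. Yao, *A general approach to d-dimensional geometric queries*, in Proc. 17th ACM Symposium on Theory of Computing, 1985, pp. 163–168.
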